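# Online F-measure Optimization without Seeing the Misses: An Exact Plateau and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online F-measure optimization under one-sided feedback, where a label is revealed only when the example is predicted positive. The optimal threshold depends on the class prior, and hence on the positives that the learner misses. We determine the cost of this for $n$ i.i.d. examples with class prior at least $p$. For every nontrivial VC class, the high-probability minimax regret vanishes if and only if $np^2\to\infty$, and it then has order $(np^2)^{-1/3}$. In the window $\ln^2 n/n\ll p\ll 1/\sqrt n$, where full feedback gives vanishing regret, we find the exact limit for every nontrivial class. It is $1$ if the class has infinite star number. Otherwise, and in particular for threshold learning, it is the universal constant

$$c_*=\frac1{\sqrt2}-\sqrt{\sqrt2-1}=0.0635\ldots$$

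An explicit rule that does not use the class prior attains this constant. In the same window, the best guarantee of the form $F\ge cF_*^{\alpha}$ has $\alpha$ equal to the golden ratio.

## 1 Introduction

The F-measure is a standard criterion for detecting rare events in a stream, such as diseases, fraud or malicious URLs. It is maximized by flagging (predicting positive) every example whose posterior $\eta(\mathbf x)$ exceeds a threshold $\theta_*$, which equals half of the optimal F-measure [16]. Liu, Zhang, Zhou and Yang [13] learn this threshold online by minimizing

$$Q(\theta)=\tfrac12\mathbb E\big[(\eta(\mathbf x)-\theta)_+^2\big]+\tfrac12\pi\theta^2,$$

where $\pi$ is the class prior.

The first term of $Q$ involves only the examples that the threshold flags. All other examples enter through the single number $\pi$, which [13] estimates by averaging every label. In many detection problems, however, only flagged cases are investigated. The learner then never sees its false negatives, and cannot even compute its own F-measure. It can afford about $n\pi$ false flags, and spending them on random examples uncovers only about $n\pi^2$ positives.

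This paper determines **how well the F-measure can be optimized when the misses are never observed**. Table 1 compares the results with earlier work. The contributions are as follows.

- **An exact plateau.** When $\ln^2n/n\ll p\ll1/\sqrt n$, the minimax regret of every nontrivial class converges to either $c_*$ or $1$. A combinatorial parameter decides which.
- **A rule that needs no prior.** We give a concave objective whose maximizer is within $c_*$ of optimal for every possible number of missed positives at once. A second rule guarantees $\frac12F_*^{\varphi}$, where $\varphi=(1+\sqrt5)/2$, and no smaller exponent is possible.
- **Optimal rates beyond the plateau.** For VC dimension $d$, the worst-case regret is $(np^2)^{-1/3}+\sqrt{d/(np^2)}$, up to constants and a factor $\sqrt{\ln n}$ in the second term.

Table 1: Comparison with existing work. The star number $\mathfrak s$ is defined in Section 3.

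| | Target | Labels seen | Condition | Result |
|---|---|---|---|---|
| [3] | F-measure | all | consistent posterior | asymptotic consistency |
| [13] | Optimal threshold | all | posterior error $O(1/\sqrt n)$ | $\widetilde O(1/\sqrt n)$ |
| [10] | Linear-fractional metrics | all or none | posterior estimate supplied | $\widetilde O(1/\sqrt n)$ plus estimation terms |
| [9, 15] | Error rate | flagged only | finite Littlestone dimension | $\widetilde O(1/\sqrt n)$ |
| This work | F-measure | flagged only | window, $\mathfrak s<\infty$ | exactly $c_*+o(1)$ |
| This work | F-measure | flagged only | window, $\mathfrak s=\infty$ | $1-o(1)$ |
| This work | F-measure | flagged only | $np^2\to\infty$, VC class | $\Theta((np^2)^{-1/3})$ |

## 2 Related Work

The first relevant line of work is online optimization of non-decomposable metrics. Busa-Fekete et al. [3] threshold at half of the running F-measure, and Liu et al. [13] obtain a convergence rate for the threshold. Kotłowski et al. prove regret bounds for smooth concave metrics [11] and for linear-fractional metrics [10]. These methods either observe all labels or rely on a supplied posterior estimate. Our plateau persists even when an estimate with uniform error $1/\sqrt n$ is supplied.

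The second line is one-sided feedback, introduced as apple tasting by Helmbold, Littlestone and Long [9]. For the error rate, the average regret is of order $n^{-1/2}$ up to logarithms [15]. The rate $n^{-1/3}$ is typical of harder partial monitoring games [2, 4], and our cube-root lower bound follows the pattern of [4]. Thus changing the metric to the F-measure moves apple tasting into the harder category. Cohen et al. [6] study a different model, in which feedback on recall is available.

The third line concerns decisions from incomplete labels. Fernández-Barrios et al. [7] show that the F1 ranking of two fixed predictors can depend on unlabelled items on which they agree, and they bound the loss from choosing either. Using a fractional rule to hedge against a quantity that cannot be identified is familiar from Manski [14]. We are not aware of earlier regret bounds for the F-measure under one-sided feedback.

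We also use the star number of Hanneke and Yang [8], exponential weights with importance weighting [1, 15], and the Charnes–Cooper change of variables [5].

## 3 Preliminaries and Notations

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $y_i\in\{0,1\}$, prior $\pi=\mathbb Ey$ and posterior $\eta(\mathbf x)=\mathbb E[y\mid\mathbf x]$. In round $i$ the learner sees $\mathbf x_i$ and chooses $\hat y_i\in\{0,1\}$, possibly at random. It sees $y_i$ only if $\hat y_i=1$. Its score is

$$F_n=\frac{2\sum_iy_i\hat y_i}{\sum_iy_i+\sum_i\hat y_i},\qquad 0/0:=0 .$$

For a randomized classifier $f:\mathcal X\to[0,1]$, let $\rho(f)=\mathbb Ef(\mathbf x)$ and $t(f)=\mathbb E[yf(\mathbf x)]$. For a candidate prior $P>0$, write

$$F_P(\rho,t)=\frac{2t}{P+\rho}.$$

The population F-measure is $F(f)=F_\pi(\rho(f),t(f))$. Let $\mathcal H$ be a class of binary classifiers, countable to avoid questions of measurability. Let $d$ be its VC dimension, and put $F_*=\sup_{h\in\mathcal H}F(h)$.

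Fix $\delta\in(0,1/2)$. Unless stated otherwise, constants depend only on $\delta$. The learner may know $n$, $p$, $\delta$ and $\mathcal H$.

**Definition 1.** *The minimax regret $\mathcal R_n(\mathcal H,p)$ is the infimum of all $\epsilon$ for which some learner satisfies $\Pr(F_n\ge F_*-\epsilon)\ge1-\delta$ under every distribution with $\pi\ge p$.*

**Definition 2.** *The class $\mathcal H$ is nontrivial if it realizes the patterns $(1,0,0)$ and $(1,1,0)$ on some points $z_1,z_2,z_3$. Its star number $\mathfrak s$ is the supremum of all $N$ for which there are points $z_1,\dots,z_N$ and $h_1,\dots,h_N\in\mathcal H$ with $h_i(z_j)=\mathbb I[i=j]$.*

This is the star number of [8], centered at the all-negative classifier. Clearly $d\le\mathfrak s$. Thresholds on a fixed score have $\mathfrak s=1$. Rules that flag when any of $k$ fixed scores exceeds its own threshold have $\mathfrak s\le k$. Intervals, and halfspaces in the plane, have $\mathfrak s=\infty$.

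A sequence $p=p_n$ lies **in the window** if $np/\ln^2n\to\infty$ and $np^2\to0$.

We use the following form of the theorem of Li, Long and Srinivasan [12].

**Fact 1.** *There is an absolute constant $C_0$ with the following property. Let $\epsilon,\nu,\gamma\in(0,1]$, and take a class of binary functions of VC dimension at most $d$, where $d\geq 1$. On an i.i.d. sample of size at least $C_0\big(d\ln(e/\nu)+\ln(1/\gamma)\big)/(\epsilon^2\nu)$, with probability at least $1-\gamma$, every $f$ in the class satisfies $|\widehat{\mathbb E}f-\mathbb Ef|\le\epsilon(\mathbb Ef+\nu)$.*

## 4 F-measure Optimization Algorithms for One-Sided Feedback

Suppose first that the learner knows the attainable points $(\rho,t)$, but knows only a lower bound $T$ on the prior. The next lemma gives one point that is good for all larger priors. Define the concave function

$$V(z)=4\sqrt z-z-4\ln(1+\sqrt z),\qquad V'(z)=\frac{1-\sqrt z}{1+\sqrt z}.$$

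**Lemma 1.** *Let $T>0$, and let $\mathcal K\subseteq\{(\rho,t):0\le t\le\min(\rho,T)\}$ be compact and convex with $(0,0)\in\mathcal K$. If $M$ maximizes*

$$T\,V(t/T)-\frac{c_*}2\rho\tag{1}$$

*over $\mathcal K$, then $F_P(M)\ge\max_{\mathcal K}F_P-c_*$ for every $P\ge T$.*

For posterior thresholds, the optimality condition of (1) reads

$$\theta=\frac{c_*}{2}\cdot\frac{1+\sqrt R}{1-\sqrt R},$$

where $R=t/T$ is the recall among the positives known to exist. This equation takes the place of $\theta=F/2$.

Simply assuming that $\pi=T$ can cost more than twice as much. For $T=1$, the points $(\frac14,\frac14)$ and $(4,1)$ tie at $P=1$, but the first loses $2/15$ at $P=7/2$.

An additive guarantee says little when $F_*$ is small. The next lemma covers that case. Recall that $\varphi-1=1/\varphi$.

**Lemma 2.** *Take finitely many points with $0\le t\le\min(\rho,T)$, and let $m$ be their largest value of $F_T$. Among those with $F_T\ge m^\varphi/2$, let $M$ have the largest $t$. Then $F_P(M)\ge\frac12F_P(M')^\varphi$ for every point $M'$ and every $P\ge T$.*

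Algorithm 1 obtains the required points cheaply. It groups classifiers by how often they flag and explores the union of each group. A finite star number keeps these unions small. Let $K=C_1d\ln n/\epsilon^2$ for a sufficiently large constant $C_1$.

---
**Algorithm 1** Optimization without the prior $(\epsilon)$

1. Flag nothing for $\lfloor\epsilon n/2\rfloor$ rounds. Let $\hat\rho(h)$ be the empirical mean of $h$ on these rounds. Let $\mathcal G\subseteq\mathcal H$ contain one classifier for each pattern on them.
2. For $j=0,\dots,\lceil\log_2(1/p)\rceil$:
   - Set $\nu_j=\min(1,2^jp)$ and $\mathcal G_j=\{g\in\mathcal G:\hat\rho(g)\le\nu_j\}$.
   - For $\lceil K/\nu_j\rceil$ rounds, flag $\mathbf x$ if and only if some $g\in\mathcal G_j$ does.
   - For $g\in\mathcal G_j$, let $\hat t_j(g)$ be the mean of $yg(\mathbf x)$ on these rounds.
3. For each $g$, take the least $j$ with $g\in\mathcal G_j$ and set $M_g=\big(\hat\rho(g)+4\epsilon\nu_j,\ (\hat t_j(g)-4\epsilon\nu_j)_+\big)$. Let $T$ be the largest second coordinate.
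4. Maximize (1) over the convex hull of the origin and the points $M_g$. In all remaining rounds, use the corresponding mixture of classifiers, where the origin stands for flagging nothing. If $T=0$, flag nothing.
---

When $np^2$ is large, the learner can afford to estimate $\pi$ by flagging everything for a short time. Algorithm 2 does so and then runs exponential weights. It divides the weight of each classifier by its estimated denominator, which makes the ratio objective linear.

---
**Algorithm 2** Optimization with an estimated prior $(\epsilon)$

1. Flag the first $m=\lfloor\epsilon np\rfloor$ examples, and let $\hat\pi$ be their mean label. If $\hat\pi=0$, flag nothing further.
2. Let $\mathcal G$ contain one classifier for each pattern on these examples, and let $w_{m+1}$ be uniform on $\mathcal G$.
3. For $i=m+1,\dots,n$:
   - Set $D_i(g)=\hat\pi+\frac1{i-1}\sum_{l<i}g(\mathbf x_l)$ and $b_i=\big(\sum_gw_i(g)/D_i(g)\big)^{-1}$.
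   - Form the mixture $f_i=\sum_g\frac{w_i(g)b_i}{D_i(g)}\,g$.
   - Flag with probability $q_i=\max\{f_i(\mathbf x_i),\epsilon b_i\}$.
   - Set $G_i(g)=\frac{b_i}{D_i(g)}\cdot\frac{y_i\hat y_ig(\mathbf x_i)}{q_i}$ and $w_{i+1}(g)\propto w_i(g)\exp(\epsilon\hat\pi G_i(g))$.
---

## 5 Minimax Regret Results

All proofs are in the supplement. We begin with the main theorem.

**Theorem 1 (Exact Plateau).** *Let $\mathcal H$ be nontrivial and let $p$ lie in the window. Then*

$$\lim_{n\to\infty}\mathcal R_n(\mathcal H,p)=\begin{cases}c_*=\dfrac1{\sqrt2}-\sqrt{\sqrt2-1}&\text{if }\mathfrak s<\infty,\\[2mm]1&\text{if }\mathfrak s=\infty.\end{cases}$$

*If $\mathfrak s<\infty$, Algorithm 1 has regret at most $c_*+O\big((\mathfrak sd\ln^2n/(np))^{1/3}\big)$.*

**Remark:** With full feedback, Fact 1 and Lemma 3 below give vanishing regret throughout the window for every VC class. When $\mathfrak s<\infty$, the regret also vanishes under one-sided feedback if $\pi$ is disclosed, since Step 4 can then maximize $F_\pi$. So $c_*$ is exactly the price of not knowing one number.

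**Remark:** Suppose that the learner is given $\hat\eta$ with $\|\hat\eta-\eta\|_\infty\le e:=n^{-1/2}$, the order of accuracy assumed in [13], and competes with the Bayes classifier. The limit in the window is still $c_*$.

- For the lower bound, the two posteriors in our proof differ by $O(p)=o(e)$, so one $\hat\eta$ is valid for both.
- For the upper bound, run Algorithm 1 on rational thresholds of $\hat\eta$, taking $\mathfrak s=d=1$. A threshold in $[\theta_*-2e,\theta_*-e]$ flags the Bayes region and otherwise only points with $\eta\ge\theta_*-3e$. It therefore loses at most $6e$.

**Theorem 2 (Optimal Relative Guarantee).** *Let $\mathcal H$ be nontrivial with $\mathfrak s<\infty$, and let $p$ lie in the window. Some learner achieves*

$$F_n\ge\tfrac12F_*^{\varphi}-o(1)$$

*with probability at least $1-\delta$, uniformly over distributions with $\pi\ge p$. For $c>0$ and $0<\alpha<\varphi$, no learner achieves $F_n\ge cF_*^\alpha-o(1)$ in this sense.*

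**Remark:** In particular, no constant fraction of $F_*$ can be guaranteed in the window.

**Theorem 3 (Rates beyond the Plateau).** *There are constants $c,C>0$ such that the following holds. If $\mathcal H$ is nontrivial, $p\le1/40$ and $np^2\ge Cd$, then*

$$\frac c{(np^2)^{1/3}}\le\mathcal R_n(\mathcal H,p)\le C\min\left\{\Big(\frac d{np^2}\Big)^{1/3},\ \frac1{(np^2)^{1/3}}+\sqrt{\frac{d\ln n}{np^2}}\right\}.$$

*If $\mathcal H$ consists of all subsets of $\mathbb N$ of size at most $d$, with $d\ge2$, then also $\mathcal R_n(\mathcal H,p)\ge c\sqrt{d/(np^2)}$.*

**Remark:** The regret is nonincreasing in $p$. If $np^2$ stays bounded along a subsequence, we may therefore apply the lower bound at a larger prior of order $n^{-1/2}$. Hence, for a nontrivial VC class, the regret vanishes if and only if $np^2\to\infty$.

**Extension to Other Metrics.** The Jaccard index is $F/(2-F)$, whose derivative in $F$ lies in $[1/2,2]$. So Theorem 3 and the criterion $np^2\to\infty$ hold for it as well.

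## 6 Conclusions

One-sided feedback raises the number of examples needed for consistent online F-measure optimization from about $1/\pi$ to $1/\pi^2$. Between these scales, a threshold learner can come within $0.0635\ldots$ of the optimum, and no learner can guarantee better.

Several questions remain open. We have not determined the plateau constant for expected regret, or the exact regret when $np^2$ tends to a positive constant. A factor $\sqrt{\ln n}$ remains in the dimension term. Our algorithms also enumerate the patterns of $\mathcal H$ on a sample, which is efficient for thresholds but not for large $d$.

---

# Supplementary Material: Missing Proofs

## S.1 Proof of Lemma 1

Put $u_*=\sqrt{\sqrt2-1}$, $v_*=u_*^2$ and $r=c_*/2=(1-u_*)^2/4$. For $0<v<u<1$, define

$$A(u,v)=\frac{(u-v)^2}{(1+u^2)(1+v^2)}=1-\frac{(1+uv)^2}{(1+u^2)(1+v^2)},\qquad B(u,v)=\frac{v^2}{1+v^2}\cdot\frac{1-u}{1+u}.$$

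Since $(1+u_*^2)(1+v_*^2)=4u_*^2$ and $v_*^2/(1+v_*^2)=(1-u_*^2)/4$, we have

$$A(u_*,v_*)=B(u_*,v_*)=r.\tag{2}$$

We first show that

$$B(u,v)=r\quad\Longrightarrow\quad A(u,v)\le r.\tag{3}$$

Write $u=\tan\psi$ and $v=\tan\sigma$, and define $\psi_*,\sigma_*$ likewise. Then $A=\sin^2(\psi-\sigma)$ and $B=\sin^2\sigma\tan(45^\circ-\psi)$. Let $\omega=45^\circ-(\psi_*-\sigma_*)$.

If $A>r$, then $0<45^\circ-\psi<\omega-\sigma$, so $B<\sin^2\sigma\tan(\omega-\sigma)$. The logarithmic derivative of the right side is

$$2\cot\sigma-\frac2{\sin(2\omega-2\sigma)},$$

which decreases on $(0,\omega)$. It vanishes at $\sigma_*$, because

$$\sin(2\omega-2\sigma_*)=\cos2\psi_*=\frac{1-u_*^2}{1+u_*^2}=v_*.$$

Hence $B<B(u_*,v_*)=r$, which proves (3).

Now rescale so that $T=1$, and write $M=(x,u^2)$ with $u\in[0,1]$. First-order optimality gives

$$\frac{1-u}{1+u}(t-u^2)\le r(\rho-x)\qquad\text{for all }(\rho,t)\in\mathcal K .$$

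If $u=1$, then $x\ge1$ and the origin violates this inequality. So $u<1$. With $s=r(1+u)/(1-u)$, we obtain

$$t-u^2\le s(\rho-x).\tag{4}$$

Fix $P\ge1$ and $(\rho,t)\in\mathcal K$, and let $\Delta=\frac t{P+\rho}-\frac{u^2}{P+x}$. We must show that $\Delta\le r$, and may assume that $\Delta>0$. By (4), this excludes $t=u^2$.

**Case 1: $t=w^2>u^2$.** By (4), $\rho-x\ge(w^2-u^2)/s>0$. Cauchy–Schwarz gives

$$\frac{w^2}{P+\rho}\le\frac{u^2}{P+x}+\frac{(w-u)^2}{\rho-x}.$$

Since $w\le1$, it follows that $\Delta\le s\frac{w-u}{w+u}\le s\frac{1-u}{1+u}=r$.

**Case 2: $t<u^2$.** Let $k=(u^2-t)/s$, so that $x\le\rho+k$ by (4). Then

$$\Delta\le\frac1z\Big(t-\frac{u^2z}{z+k}\Big)\qquad\text{at }z=P+\rho .$$

Both factors are positive there and decrease in $z$. Since $P+\rho\ge1+t$,

$$0<\Delta\le\frac t{1+t}-\frac{t+sk}{1+t+k}.$$

Positivity forces $s<t/(1+t)<u^2/(1+u^2)$. Thus $v=\sqrt{s/(1-s)}$ satisfies $0<v<u$ and $B(u,v)=r$. By Cauchy–Schwarz and (3),

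$$\Delta\le1-\frac{1-s}{(1-s)(1+t)}-\frac{su^2}{s(1+t)+u^2-t}\le1-\frac{(\sqrt{1-s}+u\sqrt s)^2}{1+u^2}=A(u,v)\le r.\qquad\square$$

## S.2 Proof of Lemma 2

Write $M=(\rho,t)$, $M'=(\rho',t')$ and $F'=F_P(M')$. We may assume that $F'>0$. Note that $F'\le m\le1$. A maximizer of $F_T$ is eligible in the choice of $M$, so $t\ge mT/2$. It suffices to show that

$$\Lambda:=\frac{F_P(M)}{F'}=\frac t{t'}\cdot\frac{P+\rho'}{P+\rho}\ge\tfrac12(F')^{\varphi-1}.$$

If $\rho'\le\rho$, then $\Lambda$ is nondecreasing in $P$. Its value at $P=T$ is at least $m^{\varphi-1}/2$, which suffices.

If $\rho'>\rho$, then $\Lambda\ge t/t'$, and we are done unless $t'>t$. In that case $M'$ was not eligible, so $F'\le F_T(M')<m^\varphi$. Therefore $\Lambda\ge m/2\ge\frac12(F')^{1/\varphi}=\frac12(F')^{\varphi-1}$. $\square$

## S.3 Upper Bounds in Theorems 1 and 2

**Lemma 3.** *Suppose that after a fixed number $\tau\le\epsilon n$ of rounds, the learner uses a randomized classifier $f$ determined by those rounds. Outside an event of probability $3/(\epsilon^2n\pi)$, if it raised at most $\epsilon n\pi$ flags in the first $\tau$ rounds, then $F_n\ge F(f)-7\epsilon$.*

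*Proof.* Let $D=n(\pi+\rho(f))$. By Chebyshev's inequality, each of the following fails with probability at most $1/(\epsilon^2n\pi)$:

- $\sum_i y_i\le(1+\epsilon)n\pi$;
- after round $\tau$ there are at most $n\rho(f)+\epsilon D$ flags;
- after round $\tau$ there are at least $(n-\tau)t(f)-\epsilon D\ge nt(f)-2\epsilon D$ true positives.

When all three hold, $F_n\ge(F(f)-4\epsilon)/(1+3\epsilon)\ge F(f)-7\epsilon$. $\square$

Run Algorithm 1 with $\epsilon^3np=C\mathfrak sd\ln^2n$ for a large constant $C$. We may assume that $\epsilon\le1/9$, since otherwise the claims are trivial. Then $\epsilon p\ge1/n$. By the choice of $C_1$ and $C$, the events below hold together with probability at least $1-\delta$.

**The cover.** Fix $h_*$ with $F(h_*)\ge F_*-\epsilon$, and let $g_*\in\mathcal G$ be its representative. Apply Fact 1 to the class $\{\mathbb I[h\ne h_*]\}$, which has VC dimension $d$, with accuracy $1/2$ and $\nu=\epsilon p$. This gives $\Pr(g_*\ne h_*)\le\epsilon p$, and hence

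$$F(g_*)\ge F_*-4\epsilon.\tag{5}$$

**The estimates.** Fact 1 also gives $|\hat\rho(h)-\rho(h)|\le\epsilon(\rho(h)+p)$ for all $h$. Hence every $g\in\mathcal G_j$ has $\rho(g)\le3\nu_j$ and $|\hat\rho(g)-\rho(g)|\le4\epsilon\nu_j$.

Next apply Fact 1 to $\{yh(\mathbf x)\}$ with $\nu=\nu_j$, and take a union bound over $j$. For $g\in\mathcal G_j$, this gives

$$|\hat t_j(g)-t(g)|\le\epsilon(t(g)+\nu_j)\le4\epsilon\nu_j .$$

So $M_g=(\bar\rho,\underline t)$ satisfies

$$t(g)-8\epsilon\nu_j\le\underline t\le t(g)\le\rho(g)\le\bar\rho\le\rho(g)+8\epsilon\nu_j .\tag{6}$$

For the least $j$ with $g\in\mathcal G_j$, we have $\nu_j\le2\hat\rho(g)+p\le3(\pi+\rho(g))$. Thus $F_\pi(M_g)\ge F(g)-O(\epsilon)$. By (6), we also have $T\le\pi$.

**The cost of exploration.** Take a minimal subfamily of $\mathcal G_j$ that flags the same union. Each member flags a point that no other member flags, so there are at most $\mathfrak s$ members. The union therefore has probability at most $3\mathfrak s\nu_j$.

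It follows that Step 2 raises $O(\mathfrak sK\ln n)$ flags in expectation. By Markov's inequality, it raises at most $\epsilon np$ flags with the required probability. It lasts $O(K/p)\le\epsilon n/2$ rounds.

**The final classifier.** If $T=0$, then $F_*=O(\epsilon)$ and there is nothing to prove. Otherwise, let $M$ be the point chosen in Step 4 and $f$ the corresponding mixture. By (6), Lemma 1 with $P=\pi$, and (5),

$$F(f)\ge F_\pi(M)\ge F_\pi(M_{g_*})-c_*\ge F_*-c_*-O(\epsilon).$$

Lemma 3 now gives the upper bound in Theorem 1. Using the rule of Lemma 2 in Step 4 gives $F_n\ge\frac12F_*^\varphi-O(\epsilon)$ in the same way. $\square$

## S.4 Lower Bounds in Theorems 1 and 2

Take $z_1,z_2,z_3$ from Definition 2. Given $a,b>0$, $s\in(0,1)$ and $k\ge\max(1,a+sb)$, define a distribution $\mathcal P_k$ as follows.

| Point | Mass | Posterior |
|---|---|---|
| $z_1$ | $ap$ | $1$ |
| $z_2$ | $bp$ | $s$ |
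| $z_3$ | $1-(a+b)p$ | $\eta_3=\dfrac{(k-a-sb)p}{1-(a+b)p}$ |

Then $\pi=kp$, and only $\eta_3$ depends on $k$. Put

$$\Phi_k(\xi)=\frac{2(a+s\xi)}{k+a+\xi}.$$

This function is monotone in $\xi$, and $F_*\ge\max\{\Phi_k(0),\Phi_k(b)\}$. Let $np\xi$ and $np\zeta$ be the numbers of flags that the learner raises at $z_2$ and $z_3$.

**Lemma 4.** *Let $\beta=\sqrt{3k/(\gamma np)}$. For every learner, with probability at least $1-\gamma$,*

$$F_n\le\frac{2(a+s\xi+\eta_3\zeta)}{k+a+\xi+\zeta}+4\beta .$$

*Proof.* Consider the martingale $\sum_i\hat y_i(y_i-\eta(\mathbf x_i))$, the number of positives, and the number of occurrences of $z_1$. Each has variance at most $knp$. With probability at least $1-\gamma$, all three are within $\beta np$ of their means. If $np\chi$ flags are raised at $z_1$, then $\chi\le a+\beta$ and

$$\frac{F_n}2\le\frac{\chi+s\xi+\eta_3\zeta+\beta}{k-\beta+\chi+\xi+\zeta}.$$

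We may assume that $\beta\le1/2$. The right side is then at most $1$, so it is nondecreasing in $\chi$. Substitute $\chi=a+\beta$. $\square$

**Lemma 5.** *Let $p$ lie in the window. Fix $a,b,s$ with $a+sb=1$, and fix $k>1$, $\xi_0\in(0,b)$ and $\kappa>0$. Suppose that $\Phi_1$ is decreasing and $\Phi_k$ is increasing. For large $n$, no learner satisfies both*

$$\mathcal P_1\big(F_n\ge\Phi_1(\xi_0)+\kappa\big)\ge1-\delta\qquad\text{and}\qquad\mathcal P_k\big(F_n\ge\Phi_k(\xi_0)+\kappa\big)\ge1-\delta .$$

*Proof.* Let $E=\{\xi\le\xi_0,\ \zeta\le4/\kappa\}$. Under $\mathcal P_1$ we have $\eta_3=0$. Outside $E$, the main term in Lemma 4 is then at most $\max\{\Phi_1(\xi_0),\kappa/2\}$. So the first requirement implies $\mathcal P_1(E)\ge1-\delta-o(1)$.

Under $\mathcal P_k$ we have $\eta_3=O(p)$. On $E$, the main term is at most $\Phi_k(\xi_0)+2\eta_3$. So the second requirement implies $\mathcal P_k(E)\le\delta+o(1)$.

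Now consider a transcript in $E$ that is possible under $\mathcal P_1$. All its revealed labels at $z_3$ are zero. Its likelihood ratio of $\mathcal P_k$ to $\mathcal P_1$ is therefore

$$(1-\eta_3)^{np\zeta}\ge1-O(np^2)=1-o(1).$$

Hence $\mathcal P_k(E)\ge1-\delta-o(1)$, which contradicts $\delta<1/2$. $\square$

**The constant $c_*$.** Let $u=u_*$ and $v=v_*$, and choose

$$s=\frac{v^2}{1+v^2},\qquad a=\frac{(1+u^2)(1+v^2)}{1+uv}-1,\qquad b=\frac{1-a}s,$$

$$\xi_0=\frac{u^2-a}s,\qquad k=\frac{u(1+u)}s-a-\xi_0 .$$

Numerically, $(s,a,b,\xi_0,k)\approx(0.146,\,0.308,\,4.724,\,0.724,\,6.191)$. Since $0<v<u<1$, we have $0<a<u^2$ and $0<\xi_0<b$. Moreover,

$$s(1+a+\xi_0)=\frac{(1+u^2)uv}{1+uv}<u(1+u),$$

so $k>1$. Also $k+a+b=(1+u)/s$. Substituting and using (2),

$$\Phi_1(0)-\Phi_1(\xi_0)=2-\frac{2(1+uv)+2uv(1+uv)}{(1+u^2)(1+v^2)}=2A(u,v)=c_*,$$

$$\Phi_k(b)-\Phi_k(\xi_0)=\frac{2s}{1+u}-\frac{2su}{1+u}=2B(u,v)=c_* .$$

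In particular, $\Phi_1$ decreases and $\Phi_k$ increases. Lemma 5 excludes regret $c_*-\kappa$ for every $\kappa>0$.

**The exponent $\varphi$.** For small $a>0$, take $s=a^\varphi$, $b=(1-a)/s$, $\xi_0=a/s$ and $k=1/s$. Then

$$\Phi_1(0)\ge a,\qquad\Phi_1(\xi_0)\le4a^\varphi,\qquad\Phi_k(b)\ge s,\qquad\Phi_k(\xi_0)\le4as=4s^\varphi .$$

For small enough $a$, these bounds give the required monotonicity, together with $4a^\varphi<ca^\alpha$ and $4s^\varphi<cs^\alpha$. A guarantee $F_n\ge cF_*^\alpha-o(1)$ would then contradict Lemma 5.

**Infinite star number.** Let $\mathbf x$ be uniform on $N=\lfloor1/p\rfloor$ points as in Definition 2. Give label $1$ to one uniformly chosen point and label $0$ to the others. Then $p\le\pi\le2p$ and $F_*=1$.

With probability $1-o(1)$ there are at most $4np$ positives. In that case, $F_n\ge\kappa>0$ requires the learner to hit the chosen point within its first $8np/\kappa$ flags. Until that hit, it behaves as if all labels were zero. The hit therefore has probability at most $8np/(\kappa N)=o(1)$. So for some choice of the point, $\Pr(F_n\ge\kappa)=o(1)$.

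This completes the proofs of Theorems 1 and 2. $\square$

## S.5 Upper Bounds in Theorem 3

In both parts, $C$ is a large constant and we may assume that $\epsilon\le1/9$. The finitely many events used hold together with probability at least $1-\delta$.

**First bound.** Let $\epsilon^3np^2=Cd$. Flag the first $m=\lfloor\epsilon np\rfloor$ examples, and then flag nothing up to round $\lfloor\epsilon n\rfloor$. This yields three estimates.

- By Chebyshev's inequality, the mean label of the first $m$ examples satisfies $|\hat\pi-\pi|\le\epsilon\pi$.
- These examples therefore include at least $Cd/(4\epsilon^2)$ positives, which are i.i.d. given their number. Fact 1 with $\nu=1$ estimates every recall $t(h)/\pi$ to within $2\epsilon$.
- Since $\ln(e/p)\le1/p$, Fact 1 on the $\lfloor\epsilon n\rfloor$ feature vectors estimates every $\rho(h)$ to within $\epsilon(\rho(h)+p)$.

Together these estimate $F(h)$ uniformly to within $O(\epsilon)$. Use a maximizer of the estimate in the remaining rounds, and apply Lemma 3.

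**Second bound.** Run Algorithm 2 with the smallest $\epsilon$ satisfying

$$\epsilon^3np^2\ge C\qquad\text{and}\qquad\epsilon^2np^2\ge Cd\ln n.\tag{7}$$

As above, $|\hat\pi-\pi|\le\epsilon\pi$. Since $m\epsilon p\ge\frac C2d\ln n$, the argument for (5) gives $g_*\in\mathcal G$ with $F(g_*)\ge F_*-4\epsilon$. By Sauer's lemma, $\ln|\mathcal G|=O(d\ln n)$.

Let $D(g)=\pi+\rho(g)$. By Fact 1 and a union bound over $i$,

$$\Big|\frac{D_i(g)}{D(g)}-1\Big|\le\epsilon+e_i\le\frac12,\qquad e_i=O\Big(\sqrt{\frac{d\ln n}{(i-1)p}}\Big).\tag{8}$$

All sums below run over $i>m$. Let $S=\sum_ib_i$, and let $S_i$ be its partial sums. Since $\hat\pi\le b_i\le2$, we have $S\ge n\pi/2$ and $S_i\le2(i-1)$. Thus

$$\sum_i\frac{b_i}{\sqrt{i-1}}\le\sqrt2\sum_i\frac{b_i}{\sqrt{S_i}}\le2\sqrt{2S}.$$

Together with (7), this gives

$$\sum_ib_ie_i=O(\epsilon S).\tag{9}$$

We also use a standard martingale bound. If $X_i\in[0,L]$ are adapted with conditional means $\mu_i$, then with probability at least $1-2\gamma$,

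$$\Big|\sum_i(X_i-\mu_i)\Big|\le\epsilon\sum_i\mu_i+\frac{L\ln(1/\gamma)}\epsilon .\tag{10}$$

This follows from $e^z\le1+z+z^2$ for $|z|\le1$ and Markov's inequality applied to the resulting supermartingales.

The gains satisfy $0\le G_i(g)\le b_i/(\hat\pi q_i)\le1/(\epsilon\hat\pi)$ and $\langle w_i,G_i\rangle\le y_i\hat y_i$. The usual potential argument for exponential weights therefore gives

$$\sum_iG_i(g_*)\le\frac{\ln|\mathcal G|}{\epsilon\hat\pi}+\sum_i\langle w_i,G_i+\epsilon\hat\pi G_i^2\rangle\le\frac{\ln|\mathcal G|}{\epsilon\hat\pi}+\sum_iy_i\hat y_i+\sum_i\frac{\epsilon b_iy_i\hat y_i}{q_i}.$$

The first term on the right is $O(\epsilon S)$ by (7). The terms of the last sum lie in $[0,1]$ and have conditional means $\epsilon\pi b_i$, so that sum is $O(\epsilon S)$ by (10).

On the left, $G_i(g_*)$ has conditional mean $b_it(g_*)/D_i(g_*)$. Apply (10) with $L=1/(\epsilon\hat\pi)$, noting that $L/\epsilon=O(\epsilon S)$ by (7). With (8) and (9), this yields

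$$\sum_iy_i\hat y_i\ge\tfrac12F(g_*)S-O(\epsilon S).$$

Finally, the conditional mean of $y_i+\hat y_i$ is at most

$$\pi+\rho(f_i)+\epsilon b_i=b_i\sum_gw_i(g)\frac{D(g)}{D_i(g)}+\epsilon b_i\le b_i\big(1+O(\epsilon+e_i)\big).$$

The first $m$ rounds add at most $2m=O(\epsilon S)$ to the denominator of $F_n$. By (9) and (10), that denominator is at most $(1+O(\epsilon))S$. Hence $F_n\ge F_*-O(\epsilon)$. $\square$

## S.6 Lower Bounds in Theorem 3

**The cube-root term.** Use the distributions of Section S.4 with

$$a=1,\qquad b=4,\qquad s=\tfrac14,\qquad k=3\pm\Delta,$$

where $\Delta=c_1(np^2)^{-1/3}\le1/4$ and $c_1$ is a small constant. Since $p\le1/40$, we have $\eta_3\le1/8$. Let $\gamma=(1-2\delta)/4$. By Lemma 4, with probability at least $1-\gamma$,

$$F_n-\frac12\le\frac{(3-k)/2-\zeta/4}{k+1+\xi+\zeta}+4\beta .$$

On the other hand,

$$F_*-\frac12\ge\max\Big\{\frac{(3-k)/2}{k+1},\ \frac{(3-k)/2}{k+5}\Big\}.$$

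Let $E=\{\xi<2,\ \zeta\le2\Delta\}$. Up to the term $4\beta$, the regret is bounded below as follows.

- If $k=3-\Delta$ and $E$ fails, it is at least $\frac\Delta2\big(\frac1{4-\Delta}-\frac1{6-\Delta}\big)\ge\frac\Delta{24}$.
- If $k=3+\Delta$ and $E$ holds, it is at least $\frac\Delta2\big(\frac1{6+3\Delta}-\frac1{8+\Delta}\big)\ge\frac\Delta{100}$.

For $np^2\ge C$ we have $4\beta\le\Delta/300$. A learner with regret at most $\Delta/300$ must therefore satisfy

$$\mathcal P_{3-\Delta}(E)-\mathcal P_{3+\Delta}(E)\ge1-2\delta-2\gamma=\frac{1-2\delta}2 .$$

The event $E$ is determined by the features, the learner's coins, the labels at $z_1$ and $z_2$, and the first $\lfloor2\Delta np\rfloor$ labels revealed at $z_3$. Only these last labels have different laws under the two distributions. Each contributes $O(\Delta^2p)$ to the KL divergence, for a total of $O(\Delta^3np^2)=O(c_1^3)$. For small $c_1$, this contradicts Pinsker's inequality.

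**The dimension term.** We adapt the usual apple-tasting construction [9, 15]. Let $d'=d-1$ and $N=\lfloor\sqrt{n/d'}\rfloor$, which is large because $np^2\ge Cd$.

Put mass $p$ on one positive point. Spread the remaining mass uniformly over $d'$ groups of $N$ points each. In each group, independently choose one uniformly random point to be positive, and call it the needle. All other points are negative. Then $F_*=1$ and $np\le n\pi\le np+n/N\le3np$.

Fix a group, and condition on the features, the coins and the other needles. Until it flags this group's needle, the learner behaves as if the whole group were negative. So the needle is among the first $\lfloor N/100\rfloor$ distinct points flagged in the group with probability at most $1/100$.

Unconditionally, the number of occurrences of the needle is binomial with mean at least $N/2$. It falls below $N/100$ with probability at most $1/100$.

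Outside these two events, the group causes at least $\lfloor N/100\rfloor$ errors. They are false positives if the needle is ever flagged, and false negatives otherwise. By Markov's inequality, with probability at least $0.86>\delta$, this happens in at least half of the groups and there are at most $30np$ positives in total.

In that case the number $W$ of errors is $\Omega(\sqrt{nd})$. Since $np^2\ge d$,

$$F_*-F_n=\frac W{2\sum_iy_i\hat y_i+W}\ge\frac W{60np+W}=\Omega\Big(\sqrt{\frac d{np^2}}\Big).$$

Averaging over the needles gives a fixed distribution for which this holds with probability greater than $\delta$. $\square$
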